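# Sparse Matrix-Based Random Projection: The Exact Sparsity Threshold and Sharp Bounds on the Expected ℓ₁ Distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the expected $\ell_1$ distance between data points projected by a random $\{0,\pm1\}$-matrix with $k$ nonzero entries per row. For two-point data whose coordinates agree with probability $p$, it was known that $k=1$ maximizes this distance if $p\le0.188$, and that the distance converges at rate $O(1/\sqrt k)$. We prove that the exact threshold is $p=1-2/\pi$ and the exact rate is $1/k$. We then extend the rate, with optimal constants, to all i.i.d. data with a finite fourth moment. For odd $k$, two-point data turn out to be extremal in both directions. The upper bound holds even for every fixed data vector of dimension $n\ge500k$. For dense matrices, the same method gives the optimal constant in the small-coefficient Khintchine inequality, which was previously known only with an unspecified constant.

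## 1 Introduction

Random projection reduces data dimension while approximately preserving Euclidean distances (Johnson & Lindenstrauss, 1984). Sparse sign matrices make it cheap to compute (Achlioptas, 2003; Li et al., 2006). To choose the row sparsity $k$ for classification, Anonymous (n.d.) proposed maximizing the expected $\ell_1$ distance between projected points. The main theorem of that paper concerns two-point data. It shows that $k=1$ is optimal when the agreement probability satisfies $p\le0.188$, and that the distance approaches its Gaussian limit with error $O(1/\sqrt k)$. The paper's computations suggest a threshold near $1/3$, and a second theorem gives the same rate for Gaussian mixtures.

The closest general results are Khintchine-type inequalities. Let $W=\sum a_i\varepsilon_i$, where the $\varepsilon_i$ are independent random signs, $\|\boldsymbol a\|_2=1$ and $\|\boldsymbol a\|_\infty=\beta$. Sharp lower bounds on $\mathbb E|W|$ are due to Haagerup (1981), with recent refinements by Xie (2026). Havrilla & Tkocz (2021) treated variables with an atom at zero, and their result implies that $k=1$ is the worst choice when $p\ge1/2$. Upper bounds are less precise. König et al. (1999) proved $|\mathbb E|W|-\sqrt{2/\pi}|\le(1-\sqrt{2/\pi})\beta$. Yu (2026) improved the right side to $C\beta^2$ for small $\beta$, with $C$ unspecified. For a fixed distribution, asymptotic expansions of absolute moments are classical (von Bahr, 1965), but they do not give extremal distributions at finite $k$.

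The contributions of this work are as follows.

- For two-point data, the best sparsity is always $k=1$ or $k=n$. It is $k=1$ in every dimension exactly when $p\le1-2/\pi\approx0.3634$.
- For i.i.d. data and odd $k$, we find the largest expected distance, and the smallest one at given kurtosis. For all $k$, we bound the convergence error by $O(1/k)$ with optimal constants.
- For $n\ge500k$, we prove the upper bound with no assumption on the data. We also show that Yu's inequality holds for all $\beta$ with the optimal constant $3(\sqrt3/2-\sqrt{2/\pi})$.

The general bounds replace $|x|$ by band-limited functions that touch it on a lattice. These functions belong to Beurling–Selberg theory (Vaaler, 1985; Littmann, 2006), and band-limited bounds have been used in normal approximation since Prawitz (1972). The observation used here is that they lose nothing on the extremal data, while keeping only those frequencies at which characteristic functions can be compared.

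## 2 Problem Formulation

Let $\boldsymbol x\in\mathbb R^n$ be the difference of two data points. We use the matrix and data models of Anonymous (n.d.), together with two broader data models.

**Notation.** We write $u_+=\max(u,0)$ and
$$\gamma=\sqrt{2/\pi},\qquad C_*=3\left(\tfrac{\sqrt3}{2}-\gamma\right)=0.2044\ldots,$$
$$H(s)=\frac{\sqrt s\,\Gamma(s/2)}{\sqrt\pi\,\Gamma((s+1)/2)},\qquad F(s)=\frac{\gamma^2}{H(s)}\qquad(s>0).$$
The function $F$ is Haagerup's function. The function $H$ decreases to $\gamma$, with $H(1)=1$ and $H(3)=\sqrt3/2$. All proofs are in Appendix A.

### 2.1 The distribution of sparse matrices

A $k$-sparse matrix $\boldsymbol R\in\mathbb R^{m\times n}$ has i.i.d. rows and is independent of the data. A row $\boldsymbol r$ is supported on a uniformly random $k$-element set $I$. Its entries on $I$ are $\sqrt{n/(mk)}\,\varepsilon_i$, with independent random signs $\varepsilon_i$.

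### 2.2 The distribution of original data

We consider three models.

- *Two-point data.* The $x_i$ are i.i.d. and take the values $-\mu,0,\mu$ with probabilities $q,p,q$, where $\mu>0$ and $\rho:=2q=1-p>0$.
- *General i.i.d. data.* The $x_i$ are i.i.d. with $\nu^2=\mathbb Ex_1^2\in(0,\infty)$. We call $\kappa=\mathbb Ex_1^4/\nu^4$ the kurtosis. Two-point data have $\kappa=1/\rho$.
- *Arbitrary data.* The vector $\boldsymbol x\ne0$ is fixed.

### 2.3 The ℓ₁ distance estimation model

We study the normalized distance
$$g_k=\frac{\mathbb E\|\boldsymbol{Rx}\|_1}{\sqrt{m\,\mathbb E\|\boldsymbol x\|_2^2}}=\frac{\sqrt m\,\mathbb E|\boldsymbol r^\top\boldsymbol x|}{\sqrt{\mathbb E\|\boldsymbol x\|_2^2}}.$$
The normalization does not involve $k$, and a matrix with i.i.d. $\mathcal N(0,1/m)$ entries gives the value $\gamma$. For i.i.d. data,
$$g_k=\frac{\mathbb E|X_1+\dots+X_k|}{\sqrt k},\qquad X_i=\varepsilon_ix_i/\nu. \tag{1}$$
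We denote $g_k$ by $T_k(\rho)$ for two-point data and by $g_k(\boldsymbol x)$ for a fixed vector.

## 3 The ℓ₁ Distance Estimation with Two-Point Data

### 3.1 Theoretical analysis

**Theorem 1.** *For two-point data, $T_1=\sqrt{1-p}$, and the following hold.*

*(P1) If $p\le1-2/\pi$, then $T_1>T_k$ for every $k\ge2$.*

*(P2) If $p\ge1-2/\pi$, then $T_2<T_3<T_4<\cdots$.*

*(P3) For fixed $0<p<1$, as $k\to\infty$,*
$$T_k=\gamma\left(1-\frac{p}{8(1-p)k}+O(k^{-2})\right).$$

*Consequently, the maximum over $1\le k\le n$ is attained only at $k=1$ or $k=n$. It is attained at $k=1$ for every $n$ if and only if $p\le1-2/\pi$.*

**Remarks of Theorem 1.** The condition $p\le1-2/\pi$ says that $T_1\ge\gamma$. So as soon as one nonzero entry per row matches a Gaussian matrix, it beats every other sparsity. By P3, the convergence rate cannot be faster than $1/k$. A matching bound for all $k$ follows from Theorem 2 below:
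$$-\frac{1}{4k\sqrt{\pi q}}\le\frac{\sqrt m}{\mu\sqrt n}\,\mathbb E|\boldsymbol r^\top\boldsymbol x|-2\sqrt{q/\pi}\le\frac{C_*\sqrt{2q}}{k}. \tag{2}$$
The earlier bound on the absolute value of this difference was $(\sqrt\pi+\sqrt2)/\sqrt{\pi k}$.

### 3.2 Numerical analysis

The recurrence (12) gives the following values on the two sides of the threshold.

| $p$ | $T_1$ | $T_2$ | $T_3$ | $T_4$ | limit |
|---|---|---|---|---|---|
| $1/3$ | 0.8165 | 0.7698 | 0.7857 | 0.7863 | 0.7979 |
| $2/5$ | 0.7746 | 0.7668 | 0.7782 | 0.7823 | 0.7979 |
| $2/3$ | 0.5774 | 0.6804 | 0.7222 | 0.7431 | 0.7979 |

For $p=1/3$, inequality (2) guarantees a relative error below 1% once $k\ge39$. The earlier bound requires $k>76{,}000$.

## 4 The ℓ₁ Distance Estimation with General I.I.D. Data

**Theorem 2.** *For i.i.d. data and every $k\ge1$, the following hold. The lower bounds assume $\kappa<\infty$.*

*(P4) We have $g_k\le H(k)$. Equality holds if and only if $k$ is odd and $|x_1|$ is almost surely constant.*

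*(P5) We have $g_k\ge T_k(1/\kappa)$ if $k$ is odd, or if $\kappa\ge4$, or if $X_1$ has a nonnegative characteristic function.*

*(P6) We have*
$$-\frac{\gamma\kappa}{4k}\le g_k-\gamma\le\frac{C_*}{k},$$
*and neither $\gamma/4$ nor $C_*$ can be replaced by a smaller constant.*

**Remarks of Theorem 2.**

- For odd $k$, P4 and P5 read $T_k(1/\kappa)\le g_k\le T_k(1)$. Thus the two-point model bounds every other i.i.d. model from both sides.
- The upper bounds need only a second moment. For example, when $k\ge26$, no data distribution gains as much as 1% over a Gaussian matrix.
- For the Gaussian mixture $p\,\mathcal N(0,\sigma^2)+q\,\mathcal N(\mu,\sigma^2)+q\,\mathcal N(-\mu,\sigma^2)$, P6 applies with
$$\kappa=\frac{3\sigma^4+2q(6\sigma^2\mu^2+\mu^4)}{(\sigma^2+2q\mu^2)^2}.$$
This improves the rate in Theorem 2 of Anonymous (n.d.) to $1/k$.
- The proof shows that $g_k\le\sqrt3/2$ for $k\ge2$. Hence $k=1$ is optimal for any distribution with $\mathbb E|x_1|\ge\frac{\sqrt3}{2}\nu$.

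## 5 The ℓ₁ Distance Estimation with Arbitrary Data

The coordinates of real data are rarely independent, so we now fix the vector.

**Theorem 3.** *Let $\boldsymbol x\in\mathbb R^n$ be a unit vector, and let $\beta=\|\boldsymbol x\|_\infty$.*

*(P7) If $n\ge500k$, then $g_k(\boldsymbol x)\le H(k)$. Equality holds if and only if $k$ is odd and all $|x_i|$ are equal.*

*(P8) For every $1\le k\le n$,*
$$\gamma\left(1-\frac{n\|\boldsymbol x\|_4^4}{k}\right)\le g_k(\boldsymbol x)\le H\!\left(\frac{k}{n\beta^2}\right).$$

*(P9) In the dense case, where $g_n(\boldsymbol x)=\mathbb E|\sum_i x_i\varepsilon_i|$,*
$$\left|\,\mathbb E\Big|\sum_i x_i\varepsilon_i\Big|-\sqrt{2/\pi}\,\right|\le C_*\beta^2,$$
*with equality for $\boldsymbol x=(1,1,1)/\sqrt3$.*

**Remarks of Theorem 3.**

- By conditioning, P7 gives $\mathbb E\|\boldsymbol{Rx}\|_1\le\sqrt m\,H(k)\,\mathbb E\|\boldsymbol x\|_2$ under any dependence between the coordinates. Some restriction on $k/n$ is necessary, since a coordinate vector has $g_k=\sqrt{k/n}$.
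- Yu (2026) studies the supremum $G(\beta)$ of $\mathbb E|\sum a_i\varepsilon_i|$ over unit vectors with $\|\boldsymbol a\|_\infty\le\beta$. By P8 with $k=n$, we have $G(\beta)\le H(\beta^{-2})$, with equality whenever $\beta^{-2}$ is an odd integer. This is the upper counterpart of Haagerup's lower bound $F(\beta^{-2})$.
- The new content of P8 and P9 lies in their upper bounds. Their lower bounds are short consequences of Haagerup's inequality.

## 6 Conclusion

We determined the optimal sparsity for two-point data, obtained the optimal convergence rate and constants for i.i.d. data, and extended the sharp upper bound to fixed vectors. These results concern the expected distance and do not by themselves bound classification error. For even $k$, we have not determined the exact maximum of $g_k$, nor its exact minimum when $1<\kappa<4$. The constant 500 in P7 has not been optimized.

## References

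D. Achlioptas. Database-friendly random projections: Johnson–Lindenstrauss with binary coins. *J. Comput. Syst. Sci.*, 66:671–687, 2003.

Anonymous. The sparse matrix-based random projection: An analysis of matrix sparsity for classification. Manuscript under review, n.d.

B. von Bahr. On the convergence of moments in the central limit theorem. *Ann. Math. Statist.*, 36:808–818, 1965.

U. Haagerup. The best constants in the Khintchine inequality. *Studia Math.*, 70:231–283, 1981.

A. Havrilla and T. Tkocz. Sharp Khinchin-type inequalities for symmetric discrete uniform random variables. *Israel J. Math.*, 2021. arXiv:1912.13345.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

H. König, C. Schütt, and N. Tomczak-Jaegermann. Projection constants of symmetric spaces and variants of Khintchine's inequality. *J. Reine Angew. Math.*, 511:1–42, 1999.

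P. Li, T. J. Hastie, and K. W. Church. Very sparse random projections. In *Proc. ACM SIGKDD*, 2006.

F. Littmann. Entire majorants via Euler–Maclaurin summation. *Trans. Amer. Math. Soc.*, 358:2821–2836, 2006.

H. Prawitz. Limits for a distribution, if the characteristic function is given in a finite domain. *Skand. Aktuarietidskr.*, pp. 138–154, 1972.

M. Ravichandran. Principal submatrices, restricted invertibility and a quantitative Gauss–Lucas theorem. arXiv:1609.04187, 2016.

J. D. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 12:183–216, 1985.

X. Xie. Stability of Szarek's inequality with best constant. arXiv:2610.07526, 2026.

L. Yu. A sharp small-coefficient variant of Khintchine's inequality and the sharp $\pi/2$ theorem. arXiv:2608.29703, 2026.

## A Appendix

### A.1 Auxiliary lemmas

On $(0,\pi)$, define
$$J_+(t)=\frac{\pi-t}{\sin t},\qquad J_-(t)=(\pi-t)\cot t,\qquad K_\pm=-\frac2{\pi^2}J_\pm'.$$
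With $u=\pi-t$, the functions $J_\pm$ equal $u/\sin u$ and $-u\cot u$. Both have positive derivative in $u$, so $K_\pm>0$. Also $J_\pm(\pi)=\pm1$ by continuity. Put
$$M(x)=\frac4{\pi^2}+\int_0^\pi(1-\cos tx)K_+(t)\,dt,\qquad N(x)=\int_0^\pi(1-\cos tx)K_-(t)\,dt.$$
These are Beurling–Selberg functions for $|x|$. We verify directly the properties we need.

**Lemma 1.** *We have $N(x)\le|x|\le M(x)$ on $\mathbb R$. The first inequality is an equality at even integers, and the second at odd integers.*

*Proof.* By evenness and continuity, take $x>0$. Integration by parts gives
$$\int_0^\pi(1-\cos tx)K_\pm\,dt=\frac2{\pi^2}\left[\mp(1-\cos\pi x)+x\int_0^\pi J_\pm(t)\sin tx\,dt\right].$$
Integrate $J_\pm(t)e^{itx}$ around the half-strip $0<\operatorname{Re}t<\pi$, $\operatorname{Im}t>0$, indented at the simple pole $t=0$, where the residue is $\pi$. Taking imaginary parts gives
$$\int_0^\pi J_\pm(t)\sin tx\,dt=\frac{\pi^2}2-(1\pm\cos\pi x)\int_0^\infty e^{-xy}f_\pm(y)\,dy,$$
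where $f_+(y)=y/\sinh y\le1$ and $f_-(y)=y\coth y\ge1$. Therefore $M(x)-x$ (upper signs) and $N(x)-x$ (lower signs) equal
$$\frac2{\pi^2}(1\pm\cos\pi x)\int_0^\infty xe^{-xy}\,(1-f_\pm(y))\,dy.\qquad\square$$

Define
$$\Lambda(\phi)=\frac4{\pi^2}+\int_0^\pi(1-\phi)K_+\,dt,$$
which decreases when $\phi$ increases. If $S$ is symmetric with characteristic function $\phi$, then Lemma 1 and Tonelli's theorem give
$$\mathbb E|S|\le\Lambda(\phi),\quad\text{with equality if $S$ takes only odd integer values.} \tag{3}$$

Direct differentiation gives
$$K_+(t)-K_+(\pi-t)=\frac{2\cos t}{\pi\sin^2t}. \tag{4}$$
Also $\int_{\pi/2}^\pi K_+=1/\pi-2/\pi^2$. So, whenever $\psi(\pi-t)=-\psi(t)$,
$$\Lambda(\psi)=\frac2\pi+\frac2\pi\int_0^{\pi/2}(1-\psi(t))\frac{\cos t}{\sin^2t}\,dt. \tag{5}$$
Let $\psi_s(t)=\operatorname{sgn}(\cos t)|\cos t|^s$. For $s>0$, integration by parts in (5) gives
$$\Lambda(\psi_s)=\frac{2s}\pi\int_0^{\pi/2}\cos^{s-1}t\,dt=\sqrt s\,H(s). \tag{6}$$
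By (5), the function $s\mapsto\Lambda(\psi_s)$ is concave on $[0,\infty)$.

The next lemma strengthens the classical bound $\mathbb E\cos tX\ge\cos t$, valid for $\mathbb EX^2=1$ and $0\le t\le\pi$.

**Lemma 2.** *For $y\ge0$, let $\Delta(t,y)=\cos ty-\cos t+\frac12t\sin t\,(y^2-1)$. Then*
$$\Delta(t,y)\ge\tfrac16(\cos ty-\cos t)^2\qquad(0<t<\pi), \tag{7}$$
$$\Delta(t,y)\ge\tfrac1{32}t^4(y-1)^2\qquad(0<t\le\pi/2). \tag{8}$$

*Proof.* On $[0,2]$, the series for $\arcsin^2$ gives
$$A(u):=\arccos^2(1-u)=\sum_{j\ge1}\alpha_ju^j,\qquad\alpha_j=\frac{2^{j+1}}{j^2\binom{2j}j},\qquad\frac{\alpha_{j+1}}{\alpha_j}=\frac{j^2}{(j+1)(2j+1)}\ge\frac16.$$
For $u,v\ge0$ and $j\ge2$,
$$u^j-v^j-jv^{j-1}(u-v)=(u-v)^2\sum_{l=0}^{j-2}(l+1)v^lu^{j-2-l}\ge(j-1)v^{j-2}(u-v)^2.$$
Multiplying by $\alpha_j$ and summing yields
$$A(u)-A(v)\ge A'(v)\left[(u-v)+\tfrac16(u-v)^2\right].$$
Take $u=1-\cos ty$ and $v=1-\cos t$. Then $A(u)\le t^2y^2$, $A(v)=t^2$ and $A'(v)=2t/\sin t$. This proves (7).

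For (8), write $\Delta(t,y)=t\int_1^y(u\sin t-\sin tu)\,du$. On $[0,\pi/2]$ we have
$$\sin v-v\cos v\ge v^3/3-v^5/30\ge v^3/4.$$
If $u\ge1$, then $\sin tu\le\sin t+t(u-1)\cos t$, because the tangent to the sine at $t\le\pi/2$ lies above it on $[0,\infty)$. The integrand is therefore at least $(u-1)t^3/4$, and $\Delta\ge t^4(y-1)^2/8$ for $y\ge1$.

If $0<u\le1$, then
$$\frac{\sin tu}{tu}-\frac{\sin t}t\ge\int_{tu}^t\frac v4\,dv=\frac{t^2(1-u^2)}8.$$
Hence $\Delta\ge t^4(1-y^2)^2/32\ge t^4(1-y)^2/32$ for $y\le1$. $\square$

**Lemma 3.** *The function $L(s)=\log(H(s)/\gamma)$ is positive and decreasing, and*
$$\frac1{4s}-\frac1{24s^3}\le L(s)\le\frac1{4s}. \tag{9}$$
*Moreover, $H(s)\le\gamma+C_*/s$ for all real $s\ge3$.*

*Proof.* The integral formula for the digamma function gives $L'(s)=-\frac12\int_0^\infty e^{-st}\tanh(t/2)\,dt$, as also used by Xie (2026). Since $L(\infty)=0$,
$$L(s)=\int_0^\infty e^{-st}w(t)\,dt,\qquad w(t)=\frac{\tanh(t/2)}{2t}=\sum_{j\ge1}\frac2{t^2+\pi^2(2j-1)^2}.$$
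The series shows that $w(0)=1/4$ and $0\le-w'(t)\le t/24$. This proves (9). Since $sL(s)=\int_0^\infty e^{-u}w(u/s)\,du$, it also gives $(sL)'\le1/(12s^3)$. For $s\ge3$, by (9),
$$L-1+e^{-L}\ge\frac{L^2}2\Big(1-\frac L3\Big)\ge\frac1{32s^2}\Big(\frac{53}{54}\Big)^2\frac{35}{36}>\frac1{36s^2}\ge(sL)'.$$
Thus $[s(e^L-1)]'=e^L[(sL)'-(L-1+e^{-L})]<0$. It follows that $s(H(s)-\gamma)\le3(H(3)-\gamma)=C_*$. $\square$

### A.2 Proof of Theorem 1

Let $e_k$ be the expected absolute value of a sum of $k$ independent variables taking the values $-1,0,1$ with probabilities $q,p,q$. Then $T_k=e_k/\sqrt{k\rho}$ and $e_1=\rho$, so $T_1=\sqrt\rho$. Put $\varphi(t)=1-\rho+\rho\cos t$. Fejér's identity $|j|=\frac1\pi\int_0^\pi\frac{1-\cos jt}{1-\cos t}\,dt$, for integers $j$, gives
$$e_k=\frac1\pi\int_0^\pi\frac{1-\varphi(t)^k}{1-\cos t}\,dt. \tag{10}$$

**Proof of P3.** Integration by parts gives $e_k=\frac{k\rho}\pi\int_0^\pi(1+\cos t)\varphi^{k-1}dt$. Substituting $v=\rho(1-\cos t)$ and writing $a=1/(2\rho)$, we get
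$$T_k(\rho)=\frac{\sqrt{2k}}\pi\int_0^\infty(1-v)^{k-1}v^{-1/2}\sqrt{(1-av)_+}\,dv. \tag{11}$$
For $\rho<1$, the range $v>1$ contributes an exponentially small amount. On $[0,1]$, use $\sqrt{(1-av)_+}=1-av/2+O(v^2)$ and evaluate the beta integrals. This gives
$$T_k=H(2k)\left(1-\frac a{2(2k+1)}+O(k^{-2})\right),$$
and P3 follows from (9).

**Proof of P2.** Put $b=2\rho-1$, so that $b\le4/\pi-1<8/27$. Summing (10) gives, for $|z|<1$,
$$U(z):=\sum_{k\ge1}e_kz^{k-1}=\frac{\rho}{\pi(1-z)}\int_0^\pi\frac{dt}{1-z\varphi(t)}=\rho(1-z)^{-3/2}(1+bz)^{-1/2}.$$
Hence $(1-z)(1+bz)U'=(\frac{3-b}2+2bz)U$. Comparing coefficients, with $e_0=0$, gives
$$e_{k+1}=\Big(1-b+\frac{1+b}{2k}\Big)e_k+b\,e_{k-1}. \tag{12}$$
This recurrence holds for every $\rho$. The numbers $d_k=e_{k+1}/e_k-1$ therefore satisfy
$$d_1=\frac{1-b}2,\qquad d_k=\frac1{2k}+b\left(\frac1{2k}-\frac{d_{k-1}}{1+d_{k-1}}\right)\quad(k\ge2).$$

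We must show that $d_k>\ell_k:=\sqrt{1+1/k}-1$ for $k\ge2$. Note that $\ell_k>2/(4k+1)$, and so
$$\frac1{2k}-\ell_k=\frac{\ell_k^2}2>\frac2{(4k+1)^2}.$$

*Case 1: $b\le0$.* Induction gives $d_k\ge1/(2k)>\ell_k$ for all $k$.

*Case 2: $0<b<8/27$.* Suppose that $\frac1{2k-1}\le d_{k-1}\le\frac1{2k-2}$, which holds for $k=2$. Then $\frac1{2k}\le\frac{d_{k-1}}{1+d_{k-1}}\le\frac1{2k-1}$, so
$$\frac1{2k}-\frac b{2k(2k-1)}\le d_k\le\frac1{2k}.$$
For $k\ge2$ we have $b<\frac8{27}\le\frac{4k(2k-1)}{(4k+1)^2}$, so the left side exceeds $\ell_k$. Since $\ell_k>\frac1{2k+1}$, the induction continues.

**Proof of P1.** At $\rho=2/\pi$, P2 and P3 give $T_k<\gamma=T_1$ for $k\ge2$. It remains to show that $T_k/T_1$ is nonincreasing in $\rho$.

Let $\eta_j=\mathbb E|\varepsilon_1+\dots+\varepsilon_j|/j$. This sequence is nonincreasing, since a mean of $j+1$ terms is the average of its leave-one-out means. Conditioning on the number of nonzero summands gives
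$$\frac{T_k}{T_1}=\frac{1}{\rho\sqrt k}\sum_{j=1}^k\binom kj\rho^j(1-\rho)^{k-j}j\,\eta_j=\sqrt k\;\mathbb E\,\eta_{Z+1},\qquad Z\sim\mathrm{Bin}(k-1,\rho).$$
The variable $Z$ is stochastically increasing in $\rho$, which proves P1.

Finally, if $p>1-2/\pi$, then $T_1<\gamma=\lim T_k$, so $k=1$ is not optimal for large $n$. $\square$

### A.3 Proof of Theorem 2

Let $\varphi$ be the characteristic function of $X=X_1$ in (1), and let $S=X_1+\dots+X_k$.

**Proof of P4.** By (7), $\varphi(t)-\cos t=\mathbb E\Delta(t,|X|)\ge0$ on $(0,\pi)$. Hence $\varphi^k\ge\operatorname{sgn}(\varphi)|\varphi|^k\ge\psi_k$ there. By (3) and (6),
$$\mathbb E|S|\le\Lambda(\varphi^k)\le\Lambda(\psi_k)=\sqrt k\,H(k).$$
Both steps are equalities if $k$ is odd and $|X|=1$. Conversely, equality forces $\varphi^k=\psi_k$ on $(0,\pi)$. Then $k$ is odd, and $|X|=1$ almost surely by (8).

**Proof of P5.** Define
$$\omega(u)=\frac12\prod_{j\ge1}\Big(1-\frac u{4\pi^2j^2}\Big)_+^2\qquad(u\ge0).$$
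Each factor is nonnegative, nonincreasing and convex, so $\omega$ is too. By Euler's product, $\omega(u)\le(1-\cos\sqrt u)/u$, with equality for $u\le4\pi^2$. Apply Jensen's inequality under the probability measure $X^2\,d\mathbb P$. For $0\le t\le2\pi/\sqrt\kappa$, it gives
$$1-\varphi(t)\ge t^2\,\mathbb E[X^2\omega(t^2X^2)]\ge t^2\omega(\kappa t^2)=\frac{1-\cos(\sqrt\kappa\,t)}\kappa=:1-\varphi_*(t).$$
Here $\varphi_*$ is the characteristic function of normalized two-point data with $\rho=1/\kappa$, which take values in $\{0,\pm\sqrt\kappa\}$.

We claim that $\varphi^k\le\varphi_*^k$ on this interval. This is immediate if $k$ is odd or $\varphi\ge0$. If $\kappa\ge4$, then $t\le\pi$, and
$$-\varphi(t)\le-\cos t\le\frac{1+\cos^2t}2=1-t^2\omega(4t^2)\le\varphi_*(t).$$
So $|\varphi|\le\varphi_*$, and the claim holds again.

Let $S_*$ have characteristic function $\varphi_*^k$. Since $K_->0$ and $2S_*/\sqrt\kappa$ takes only even integer values, Lemma 1 gives
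$$\mathbb E\left|\frac{2S}{\sqrt\kappa}\right|\ge\mathbb EN\!\left(\frac{2S}{\sqrt\kappa}\right)\ge\mathbb EN\!\left(\frac{2S_*}{\sqrt\kappa}\right)=\mathbb E\left|\frac{2S_*}{\sqrt\kappa}\right|.$$

**Proof of P6, upper bound.** For $k\ge3$, use P4 and Lemma 3. For $k=1$, we have $g_1\le1<\gamma+C_*$. For $k=2$, let $Q$ be the quantile function of $|X|$. By symmetry and Cauchy–Schwarz,
$$\mathbb E|X_1+X_2|=\mathbb E\max(|X_1|,|X_2|)=\int_0^12uQ(u)\,du\le2/\sqrt3.$$
Thus $g_2\le\sqrt{2/3}<\sqrt3/2<\gamma+C_*/2$.

**Proof of P6, lower bound.** We may assume $\kappa<4k$, since otherwise the bound is trivial.

*Case 1: $k$ is odd.* Use P5 and (11) with $a=\kappa/2$. The integrand is nonnegative, so we may restrict it to $[0,1]$. Using $\sqrt{(1-av)_+}\ge1-av$ then gives
$$g_k\ge H(2k)\Big(1-\frac\kappa{2(2k+1)}\Big)\ge\gamma\Big(1-\frac\kappa{4k}\Big).$$

*Case 2: $k=2j$.* The variable $(X_1+X_2)/\sqrt2$ has a nonnegative characteristic function and kurtosis $(\kappa+3)/2$. By P5,
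$$g_k\ge T_j\big(2/(\kappa+3)\big).$$
Put $\lambda=(\kappa-1)/4$. We claim that the right side is at least $F(k)(1-\lambda/k)$. For $k=2$, it equals $F(2)(1+\lambda)^{-1/2}\ge F(2)(1-\lambda/2)$.

For $k\ge4$, substitute $v=w^2/(1+w^2)$ in (11), where now $a=1+\lambda$:
$$T_j\Big(\frac2{\kappa+3}\Big)=\frac{2\sqrt k}\pi\int_0^\infty\frac{\sqrt{(1-\lambda w^2)_+}}{(1+w^2)^{j+1}}\,dw=F(k)\,\mathbb E\sqrt{(1-\lambda W^2)_+}.$$
Here $W\ge0$ has density proportional to $(1+w^2)^{-j-1}$, and $\mathbb EW^2=1/(k-1)$.

For every $\ell>0$,
$$\int_0^\ell\Big(1-\sqrt{(1-u^2)_+}\Big)du\le\frac{\ell^3}4=\frac34\int_0^\ell u^2\,du.$$
Indeed, for $\ell\ge1$ the left side is $\ell-\pi/4$, and $\ell-\ell^3/4\le4/(3\sqrt3)<\pi/4$. For $\ell\le1$, the left side divided by $\ell^3$ is increasing, so the case $\ell=1$ suffices. A decreasing density on $[0,\infty)$ is a mixture of uniform densities on intervals $[0,\ell]$. Therefore
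$$\mathbb E\sqrt{(1-\lambda W^2)_+}\ge1-\frac{3\lambda}{4(k-1)}\ge1-\frac\lambda k,$$
which proves the claim.

By Lemma 3, $\gamma(1-\frac1{4k})\le F(k)\le\gamma$. Hence $g_k\ge\gamma(1-\frac1{4k}-\frac\lambda k)=\gamma(1-\frac\kappa{4k})$.

**Optimality.** Take $|X|=1$, so that $\kappa=1$. At $k=3$ the upper bound is attained. For even $k$, we have $g_k=F(k)$, and $k(\gamma-F(k))\to\gamma/4$ by (9). $\square$

### A.4 Proof of Theorem 3

We use two known results.

**Haagerup's inequality** (Haagerup, 1981; see also Xie, 2026, Lemma 1). For a unit vector $\boldsymbol a$, with zero entries omitted,
$$\mathbb E\Big|\sum a_i\varepsilon_i\Big|\ge\sum a_i^2F(a_i^{-2}). \tag{13}$$

**Roots of derivatives** (Ravichandran, 2016, Theorem 4.2). Suppose that a polynomial of degree $n$ has all its roots in $[0,1]$, with mean $\alpha\le1-k/n$. Then the largest root of its $(n-k)$-th derivative is at most
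$$\left(\sqrt{(1-\alpha)k/n}+\sqrt{\alpha(1-k/n)}\right)^2.$$

Writing $\alpha=\sin^2u$ and $k/n=\sin^2v$, this bound equals $\alpha+\sin(2u+v)\sin v\le\alpha+\sqrt{k/n}$. The bound $\alpha+\sqrt{k/n}$ holds trivially when $\alpha>1-k/n$. Rescaling and reflecting, we conclude that if the original roots lie in $[-1,1]$, then all roots of the $(n-k)$-th derivative lie within $2\sqrt{k/n}$ of their mean.

**Proof of P7.** Put $y_i=\sqrt n|x_i|$ and $\delta^2=\frac1n\sum(y_i-1)^2$. Since $g_1(\boldsymbol x)=1-\delta^2/2$, we may assume $k\ge2$. Let $\phi$ be the characteristic function of $S=\sum_{i\in I}\varepsilon_iy_i$, so that $g_k(\boldsymbol x)=\mathbb E|S|/\sqrt k$. We will show that
$$\int_0^\pi(\phi-\psi_k)K_+\,dt\ge0.0004\,\frac{\delta^2}{\sqrt k}. \tag{14}$$
By (3) and (6), this gives $g_k(\boldsymbol x)\le H(k)-0.0004\,\delta^2/k$. The case $\delta=0$ is covered by P4, so P7 follows.

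Fix $t\in(0,\pi)$. Let $c$ and $\tau^2$ be the mean and variance of the $n$ numbers $c_i=\cos ty_i$. Put
$$D=c-\cos t=\frac1n\sum_i\Delta(t,y_i).$$
We have $\tau^2\le\frac1n\sum(c_i-\cos t)^2$. So (7) and the Lipschitz property of the cosine give
$$\tau^2\le6D,\qquad\tau^2\le\pi^2\delta^2.$$

As in the classical proof of Newton's inequalities, let $z_1,\dots,z_k$ be the roots of the $(n-k)$-th derivative of $\prod_i(z-c_i)$. They are real. For each $j\le k$, their $j$-th elementary symmetric mean equals that of the $c_i$. Taking $j=k,1,2$ gives
$$\phi(t)=\prod_jz_j,\qquad\frac1k\sum_jz_j=c,\qquad\frac1k\sum_j(z_j-c)^2=\theta\tau^2,$$
where $\theta=\frac{k-1}{n-1}\le\frac1{500}$. The root bound gives $|z_j-c|<1/10$.

*Case 1: $c\ge1/5$.* Here $z_j/c\ge1/2$. The inequality $\log u\ge(u-1)-(u-1)^2$, valid for $u\ge1/2$, gives
$$\phi(t)^{1/k}\ge c\,e^{-\theta\tau^2/c^2}\ge c-5\theta\tau^2\ge\cos t+0.9D. \tag{15}$$
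In particular, $\phi(t)\ge\psi_k(t)$.

*Case 2: $c\le-1/5$.* All $z_j$ are negative, and $\cos t\le c<0$. By the arithmetic–geometric mean inequality, $\phi(t)\ge-|c|^k\ge\psi_k(t)$.

*Case 3: $|c|<1/5$.* Then $\cos t<1/5$, so $t>4/3$. The function $f(u)=\prod_j(c+u(z_j-c))$ satisfies $f(0)=c^k\ge\psi_k(t)$ and $f'(0)=0$. On $[0,1]$,
$$|f''|\le0.3^{k-2}\sum_{i\ne j}|z_i-c||z_j-c|\le0.3^{k-2}k(k-1)\theta\tau^2.$$
Hence $\phi(t)-\psi_k(t)\ge-\frac12\,0.3^{k-2}k(k-1)\theta\pi^2\delta^2$.

Only Case 3 can contribute negatively to (14). We have
$$\int_{4/3}^\pi K_+\,dt=\frac2{\pi^2}\big(J_+(4/3)-1\big)<\frac2{\pi^2}.$$
So the total loss is at most
$$\frac{0.3^{k-2}k(k-1)}{500}\,\delta^2\le0.0063\,\frac{\delta^2}{\sqrt k}.$$
The last step holds because $0.3^{k-2}k^{3/2}(k-1)$ is largest at $k=3$, where it is below $3.12$.

For $t\le\sqrt{2/k}\le1$, Case 1 applies. By (15) and (8),
$$\phi(t)-\psi_k(t)\ge0.9k\cos^{k-1}t\cdot\frac{t^4\delta^2}{32}.$$
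Also $K_+(t)\ge2\cos t/(\pi t^2)$ by (4), and $\cos^kt\ge1-kt^2/2$. This range therefore contributes at least
$$\frac{0.9k\delta^2}{16\pi}\int_0^{\sqrt{2/k}}t^2\Big(1-\frac{kt^2}2\Big)dt=\frac{3\sqrt2}{200\pi}\frac{\delta^2}{\sqrt k}\ge0.0067\,\frac{\delta^2}{\sqrt k}.$$
Subtracting the loss proves (14).

**Proof of P8.** First let $a_i\in[0,1]$, and put $s=\sum a_i^2$ and $\phi(t)=\prod\cos a_it$. For $0\le t<\pi/2$, we have $a_it\le a_i(\pi-t)\le\pi-a_it$. Therefore $|\cos a_i(\pi-t)|\le\cos a_it$, and
$$\phi(\pi-t)\ge-\phi(t).$$
So $\phi\ge\psi$ almost everywhere on $(0,\pi)$, where $\psi$ agrees with $\phi$ on $[0,\pi/2)$ and satisfies $\psi(\pi-t)=-\psi(t)$.

On $[0,\pi/2)$ we also have $\phi(t)\ge\cos^st$, because $-\log\cos t$ is a power series in $t^2$ with nonnegative coefficients. By (3) and (5),
$$\mathbb E\Big|\sum a_i\varepsilon_i\Big|\le\Lambda(\phi)\le\Lambda(\psi)\le\Lambda(\psi_s).$$
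Apply this conditionally on $I$, with $a_i=|x_i|/\beta$ for $i\in I$. Then $\mathbb Es=k/(n\beta^2)$. Concavity of $s\mapsto\Lambda(\psi_s)$ and (6) give the upper bound in P8.

For the lower bound, let $y_i$ and $S$ be as in the proof of P7. Put $V=\sum_{i\in I}y_i^2$ and $\kappa=n\|\boldsymbol x\|_4^4$. Then
$$\mathbb EV=k,\qquad\mathbb E\sum_{i\in I}y_i^4=k\kappa,\qquad\mathbb EV^2\le k^2+k\kappa.$$
By (9), $F(s)\ge\gamma e^{-1/(4s)}\ge\gamma(1+1/s)^{-1/2}$ for $s\ge1$. Apply (13) conditionally on $I$, and then Jensen's inequality with weights $y_i^2\mathbf 1_{\{i\in I\}}/k$:
$$\mathbb E|S|\ge\gamma\,\mathbb E\sum_{i\in I}\frac{y_i^2}{\sqrt{V+y_i^2}}\ge\frac{\gamma k}{\sqrt{k+2\kappa}}\ge\gamma\sqrt k\Big(1-\frac\kappa k\Big).$$

**Proof of P9.** By (13) and (9), $g_n(\boldsymbol x)\ge\gamma(1-\beta^2/4)$. Since $\gamma/4<C_*$, this gives the lower bound. If $\beta^2\le1/3$, the upper bound follows from P8 and Lemma 3.

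Suppose that $\beta^2\ge1/3$ and $|x_1|=\beta$, and put $Y=\sum_{i\ge2}x_i\varepsilon_i$. Since $\max(\beta,|y|)\le\beta+y^2/(4\beta)$,
$$g_n(\boldsymbol x)=\mathbb E\max(\beta,|Y|)\le\frac{1+3\beta^2}{4\beta}.$$
The function $(1+3u)/(4\sqrt u)$ is convex on $[1/3,1]$. It equals $\sqrt3/2=\gamma+C_*/3$ at $u=1/3$, and it equals $1<\gamma+C_*$ at $u=1$. It is therefore at most $\gamma+C_*u$ on the whole interval.

Finally, $\boldsymbol x=(1,1,1)/\sqrt3$ has $g_3(\boldsymbol x)=\sqrt3/2$, which gives equality. $\square$
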